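# THE MULTIPLIER RULE IN BANACH SPACES IS EQUIVALENT IN ZF TO DEPENDENT CHOICE, AND ON ℓ∞ TO DEPENDENT CHOICE FOR REALS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine exactly which axioms are needed for Rigby's necessary conditions in the Dubovitskiy–Milyutin formalism. The base theory is ZF, and Banach spaces are defined by sequential completeness.

For strongly Fréchet differentiable constraints between Banach spaces, with surjective derivative, Lyusternik's tangent space theorem and the Lagrange multiplier rule are each equivalent to the full axiom of dependent choice. Quadratic constraints with values in Hilbert spaces suffice for the lower bound. The equivalence is not provable in set theory with atoms. When the domain is the single space $\ell_\infty$ or $L_\infty[0,1]$, each statement is equivalent to dependent choice for reals.

Rigby's theorem for vector objectives and mixed constraints is equivalent to dependent choice together with the Hahn–Banach theorem. For reflexive domains it is equivalent to the Hahn–Banach theorem alone.

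## INTRODUCTION

Rigby [1] set out to give a simple and complete proof of a multiplier rule by the method of Dubovitskiy and Milyutin [2]. Her proof has two non-constructive parts. One is separation of convex sets. The other is the treatment of the equality constraint, which uses the open mapping theorem and an iteration that picks a representative of a coset at each step. We prove that the axioms behind these two parts cannot be weakened, whatever proof is used.

The difficulty in the lower bound is that the sets from which the iteration chooses are convex. Finitely many candidates can be averaged, so the iteration never has to distinguish between them. Indeed, in set theory with atoms the Lagrange rule is compatible with a sequence of pairs that has no choice function.

We overcome this in ZF by a quadratic constraint. Whenever two sets occur in the support of a solution, the constraint forces an element distinguishing them to occur as well. Induction on rank then well-orders all the sets that occur. A second construction produces a counterexample on $\ell_\infty$, and hence on the usual space of controls $L_\infty$, from any failure of dependent choice for reals.

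## 1. FORMULATION OF THE PROBLEM

We work in ZF, including Foundation. Linear spaces are real, $\theta$ is the zero vector, and $B_r$ is the open ball of radius $r$ about $\theta$. Closedness and continuity are meant in the topological sense.

A *Banach space* is a normed space in which Cauchy sequences converge. A normed space is *Cantor complete* if every decreasing sequence of non-empty closed sets with diameters tending to zero has a common point. Such a space is a Banach space.

A mapping $H:X\to Y$ between Banach spaces is *strongly F-differentiable* at $x$ if there is a continuous linear $DH(x)$ such that, for every $\varepsilon>0$,
$$\|H(a)-H(b)-DH(x)(a-b)\|\le\varepsilon\|a-b\|$$
for all $a,b$ near $x$. It is *regular* at $x$ if, in addition, $DH(x)$ is onto. The *cone of tangents* $M(x,Q)$ consists of those $h$ for which every $\varepsilon>0$ admits $t\in(0,\varepsilon)$ and $k\in h+B_\varepsilon$ with $x+tk\in Q$. We write $K^+$ for the set of continuous linear functionals that are non-negative on $K$.

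We study three statements about a Banach space $X$. The first is Lyusternik's theorem [3] in the form of [1, Proposition 10], and the second is the Lagrange rule.

**Lyu(X).** If $Y$ is a Banach space and $H:X\to Y$ is regular at $x$, then $M(x,H^{-1}(H(x)))=\ker DH(x)$.

**Lag(X).** For such $H$ and $x$, if $f\in X^*$ attains its maximum over $H^{-1}(H(x))$ at $x$, then $f=\nu\circ DH(x)$ for some $\nu\in Y^*$.

The third is [1, Theorem 1]. Let $Y_1,Y_2$ be Hausdorff linear topological spaces and $Y_3$ a Banach space. Let $F,G,H$ map $X$ into $Y_1,Y_2,Y_3$, respectively. Let $Q\subseteq X$ and $e\in Y_3$, and let $C\subsetneq Y_1$, $S\subsetneq Y_2$ be convex cones with interior points. A point $z\in Q$ is *feasible* if $G(z)\in S$ and $H(z)=e$. A feasible $x$ is *optimal* if no feasible $z$ has $F(z)-F(x)\in C\setminus\{\theta\}$. A mapping $\Psi$ is *$C$-convex* if $\Psi(sa+(1-s)b)-s\Psi(a)-(1-s)\Psi(b)\in C$ whenever $0<s<1$.

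**DM(X).** Let $x$ be optimal and let $K\subseteq X$ be a non-empty open convex cone. Assume one of the following.

(a) For each $h\in K$ we have $x+tk\in Q$ for all small $t>0$ and all $k$ near $h$. For each $h\in X$ the quotients $(F(x+tk)-F(x))/t$ and $(G(x+tk)-G(x))/t$ have limits $DF(x)h$ and $DG(x)h$ as $t\to0^+$, $k\to h$. The mapping $H$ is strongly F-differentiable at $x$.

(a′) For each $h\in K$ there are arbitrarily small $t>0$ with $x+th\in Q$. The same limits exist with $k=h$ fixed. The mapping $H$ is linear and continuous.

Assume also that $DF(x)$ is continuous and $C$-convex, that $DG(x)$ is continuous and $S$-convex, and that $DH(x)$ has closed range. Then there are $\alpha\in K^+$, $\lambda\in C^+$, $\mu\in S^+$ and $\nu\in Y_3^*$, with $\lambda,\mu,\nu$ not all zero, such that $\mu(G(x))=0$ and
$$\alpha+\lambda\circ DF(x)+\mu\circ DG(x)+\nu\circ DH(x)\le0\quad\text{on }X.\tag{1}$$

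We compare these statements with the following axioms.

**HB.** Every sublinear functional on a linear space dominates a linear one.

This is equivalent to the extension form of the Hahn–Banach theorem. To extend $g\le p$ from a subspace $N$, apply it to $v\mapsto\inf_{n\in N}(p(v+n)-g(n))$.

**DC(Z).** If $\emptyset\ne P\subseteq Z$ and $\rho$ is a relation such that every $a\in P$ has some $b\in P$ with $a\,\rho\,b$, then there is a sequence $(a_n)$ in $P$ with $a_n\,\rho\,a_{n+1}$ for all $n$.

The axiom of dependent choice, **DC**, asserts DC(Z) for every set $Z$.

Let $Z^{<\omega}$ be the set of finite sequences in $Z$. We call $Z$ *ample* if it is non-empty and transitive and there is an injection $Z^{<\omega}\to Z$. Examples are $\omega$, $\mathcal P(\omega)$, and $V_\xi$ for limit ordinals $\xi$. Thus every set is contained in an ample set. Note that DC($\omega$) is provable and that DC($\mathcal P(\omega)$) is equivalent to DC($\mathbb R$).

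A space $X$ is *$Z$-separable* if some mapping $Z\to X$ has dense range.

## 2. BASIC THEORY

**2.1** We first give a sufficient condition for Lyu(X) and Lag(X). We must avoid the open mapping theorem for $X$, since its usual proof uses choice.

Say that $X$ has the *selection property* if, whenever $\Phi$ assigns a non-empty open convex subset of $X$ to each finite sequence in $X$, there is a sequence with $x_n\in\Phi(x_0,\dots,x_{n-1})$ for all $n$.

**Proposition 1**

A Banach space $X$ has the selection property in each of these cases:

(a) $X$ is $Z$-separable, $Z$ is ample and DC(Z) holds;

(b) $X$ is uniformly convex and Cantor complete;

(c) HB holds and $X$ is reflexive, that is, the canonical mapping $X\to X^{**}$ is onto.

*Proof*

(a) Let $d:Z\to X$ have dense range. Consider the finite sequences in $Z$ satisfying $d(z_k)\in\Phi(d(z_0),\dots,d(z_{k-1}))$ at each place. They form a non-empty set that injects into $Z$, and each has a one-step extension in this set. Apply DC(Z) and take the union of the resulting chain.

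For (b) and (c) it suffices to find a choice function on the family $\mathcal G$ of non-empty closed bounded convex sets. Indeed, a non-empty open convex $U$ contains the closed bounded convex sets $\{x:\|x\|\le n,\ x+B_{1/n}\subseteq U\}$, and we may use the first of these that is non-empty.

(b) Let $\Gamma\in\mathcal G$ and $d=\inf_\Gamma\|x\|$. The closed sets $\{x\in\Gamma:\|x\|\le d+1/n\}$ have diameters tending to zero. Choose their unique common point.

(c) On the space of finitely supported families $(f_\Gamma)_{\Gamma\in\mathcal G}$ in $X^*$, take a linear functional dominated by $\sum_\Gamma\sup_\Gamma f_\Gamma$. On the summand indexed by $\Gamma$ it is bounded, so it is evaluation at a point $x_\Gamma$, unique by HB. We have $f(x_\Gamma)\le\sup_\Gamma f$ for all $f\in X^*$. Separation gives $x_\Gamma\in\Gamma$. ∎

**Proposition 2**

Let $X$ have the selection property, let $H:X\to Y$ be regular at $\theta$ with $H(\theta)=\theta$, and let $(a_m)$ be a sequence in $X$. Then there are $r,\eta>0$ such that
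$$\operatorname{dist}(u,H^{-1}(\theta))\le2r\|H(u)\|$$
for every $u\in B_\eta$ in the linear span of the $a_m$.

*Proof*

Put $A=DH(\theta)$. For $y\in Y$ and positive integers $r$, define the open convex set
$$U(y,r)=\{v\in B_r:\|Av-y\|<1/8\}.$$
Given a sequence $(x_n)$, let $X'$ be the rational span of the $a_m$ and $x_n$, and let $Y'$ be the rational span of $H(X')$. We construct $(x_n)$ so that it meets every non-empty $U(y,r)$ with $y\in Y'$.

The elements of $Y'$ are the values of countably many formal expressions, each involving finitely many $x_n$. List the pairs (expression, $r$) so that each occurs infinitely often. Suppose that the $n$-th expression involves only $x_0,\dots,x_{n-1}$ and has value $y$, and that $U(y,r)\ne\emptyset$. Then put $\Phi(x_0,\dots,x_{n-1})=U(y,r)$. Otherwise put $\Phi(x_0,\dots,x_{n-1})=X$. The selection property gives the required sequence.

Let $X_0,Y_0$ be the closures of $X',Y'$. Baire's theorem holds for $Y_0$ in ZF, since one can always take the first suitable ball from a countable base. The closed convex symmetric sets $Y_0\cap\overline{A(B_r)}$ cover $Y_0$. Hence one of them is a neighbourhood of $\theta$ in $Y_0$, and we can fix $r$ with
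$$\{y\in Y_0:\|y\|\le2\}\subseteq\overline{A(B_r)}.$$

A unit vector $y\in Y_0$ lies within $1/8$ of some $y'\in Y'$, and $U(y',r)\neq\emptyset$. So there is a least $n$ with $\|x_n\|<r$ and $\|Ax_n-y\|<1/4$. Put $s(ty)=tx_n$ for $t\ge0$. This defines $s:Y_0\to X_0$ with
$$\|s(y)\|\le r\|y\|,\qquad\|As(y)-y\|\le\|y\|/4 .$$

Take $\delta>0$ such that $H-A$ is $1/(4r)$-Lipschitz on $B_\delta$. By continuity, $H(X_0\cap B_\delta)\subseteq Y_0$. Take $\eta$ such that $\|u\|+2r\|H(u)\|<\delta$ on $B_\eta$. For $u\in X_0\cap B_\eta$ set
$$u_0=u,\qquad u_{n+1}=u_n-s(H(u_n)).$$
As long as the iterates lie in $X_0\cap B_\delta$,
$$\|H(u_{n+1})\|\le\frac{\|u_{n+1}-u_n\|}{4r}+\|H(u_n)-As(H(u_n))\|\le\tfrac12\|H(u_n)\|.$$
By induction, $\|u_{n+1}-u_n\|\le2^{-n}r\|H(u)\|$ and all iterates lie in $X_0\cap B_\delta$. Their limit is a zero of $H$ within $2r\|H(u)\|$ of $u$. ∎

**Proposition 3**

The selection property implies Lyu(X) and Lag(X).

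*Proof*

We may suppose that $x=\theta$ and $H(\theta)=\theta$. Put $A=DH(\theta)$. Differentiability gives $M(\theta,H^{-1}(\theta))\subseteq\ker A$. If $h\in\ker A$, then $\|H(th)\|=o(t)$, and Proposition 2 with $a_m=h$ shows that $h$ is a tangent. This proves Lyu(X).

A functional $f$ as in Lag(X) is non-positive on the cone of tangents, so it vanishes on $\ker A$. Thus $f=\nu\circ A$ with $\nu$ linear. If $\nu$ were unbounded, the open convex sets $\{v:f(v)>1,\ \|Av\|<1/m\}$ would all be non-empty, and we could select a point $a_m$ from each. Proposition 2 applied to $A$, together with homogeneity, would give $\operatorname{dist}(a_m,\ker A)\le2r/m$. Then $1<2r\|f\|/m$ for all $m$, which is impossible. ∎

**2.2** Next we account for the separation argument. Part (a) below rearranges the proof in [1] so that its axioms are visible.

**Proposition 4**

(a) HB, Lyu(X) and Lag(X) together imply DM(X).

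(b) DM(X) implies Lag(X) and HB.

*Proof*

(a) By means of Minkowski functionals, HB separates an open convex set from any point outside it. Put $A=DH(x)$. If $A$ is not onto, take $\nu\ne\theta$ annihilating its closed range, and let the other multipliers be zero. Suppose therefore that $A$ is onto. Put $T=(DF(x),DG(x))$ and
$$U=\operatorname{int}C\times\{s-t_0G(x):s\in\operatorname{int}S,\ t_0\ge0\}.$$
This is an open convex cone, and $U+(C\times S)\subseteq U$.

Suppose that $h\in K\cap\ker A$ and $Th\in U$, with $t_0$ as above. Under hypothesis (a) of DM(X), Lyu(X) supplies arbitrarily small $t>0$ and $k$ arbitrarily near $h$ with $H(x+tk)=e$ and $x+tk\in Q$. Under (a′) the same holds with $k=h$. For such $t,k$, close enough to $0,h$,
$$F(x+tk)-F(x)\in\operatorname{int}C,\qquad G(x+tk)\in(1-tt_0)G(x)+\operatorname{int}S\subseteq S.$$
Since $\theta\notin\operatorname{int}C$, this contradicts optimality.

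Hence the origin lies outside the set
$$\{(h-k,\ Th-u):h\in\ker A,\ k\in K,\ u\in U\}.$$
This set is open, and it is convex because $T$ is $(C\times S)$-convex. Take a non-zero continuous functional $(\alpha,\lambda,\mu)$ that is non-positive on it. Scaling the variables separately shows that $\alpha\in K^+$, $\lambda\in C^+$, $\mu\in S^+$ and $\mu(G(x))=0$. It also shows that the continuous sublinear functional
$$p=-(\alpha+\lambda\circ DF(x)+\mu\circ DG(x))$$
is non-negative on $\ker A$.

By HB there is a linear $g\le p$ vanishing on $\ker A$. It is continuous, and Lag(X) applied to $A$ gives $g=\nu\circ A$. This is (1). If $\lambda,\mu,\nu$ were all zero, then (1) would force $\alpha=\theta$, a contradiction.

(b) Take $Q=K=X$, $Y_2=\mathbb R$, $S=[0,\infty)$ and $G\equiv1$. These force $\alpha=\theta$ and $\mu=0$. With $F=f$ and $C=[0,\infty)$, inequality (1) becomes $\lambda f+\nu\circ DH(x)=\theta$. Surjectivity gives $\lambda\neq0$, and Lag(X) follows.

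Now let $p$ be sublinear on a space $E$. After factoring out the kernel of the seminorm $\max(p(v),p(-v))$, we may suppose that $E$ is normed and $p$ is continuous. Keep $Q,K,S,G$ as above and take
$$Y_1=E\times\mathbb R,\quad C=\{(v,t):t>p(v)\}\cup\{\theta\},\quad F\equiv\theta,\quad Y_3=\{\theta\}.$$
We obtain a non-zero $\lambda\in C^+$. It is positive at the interior point $(\theta,1)$, so after scaling it has the form $\lambda(v,t)=t-g(v)$. Then $g\le p$. ∎

**2.3** We now prepare the lower bounds. Call a set *σ-finite* if it is the union of a sequence of finite sets. ZF does not prove that such sets can be well-ordered. The next proposition is the step that takes us from finite sets of candidates to single choices.

**Proposition 5**

Let $D$ be σ-finite, and suppose that $D$ meets the symmetric difference $a\triangle b$ for all distinct $a,b\in D$. Then $D$ can be well-ordered.

*Proof*

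Write $D=\bigcup D_n$ with $D_n$ finite, and let $n(a)$ be the least $n$ with $a\in D_n$. By recursion on $\xi$ we define well-orderings $<_\xi$ of $D\cap V_\xi$, each having the earlier ones as initial segments. At limit stages take the union.

Suppose $<_\xi$ is given. The elements $a\in D$ of rank $\xi$ have pairwise distinct traces $a\cap D$, and these are subsets of $D\cap V_\xi$. They are therefore linearly ordered by the lexicographic rule: $a\prec b$ if the $<_\xi$-least element of $(a\triangle b)\cap D$ belongs to $b$.

Order these elements first by $n(a)$, and break ties by $\prec$. Each value of $n(a)$ occurs only finitely often, so this is a well-ordering. Place it after $<_\xi$ to obtain $<_{\xi+1}$.

Finally, $D\subseteq V_\xi$ for some $\xi$. ∎

A family $(Z_i)_{i\in I}$ of non-empty sets is *liftable* if every σ-finite $I'\subseteq I$ admits a function assigning to each $i\in I'$ a non-empty finite subset of $Z_i$. For any family we put
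$$W=\{(i,z):i\in I,\ z\in Z_i\}.$$

A *tree* will mean a non-empty set $I\subseteq Z^{<\omega}$, closed under initial segments, in which every sequence has a one-step extension. It determines the family $Z_i=\{z:i^\frown z\in I\}$. In this case we identify $W$ with $I\setminus\{\emptyset\}$, and extend functions on $W$ by zero at $\emptyset$.

Let CMC(Z) be the statement that every sequence of non-empty subsets of $Z$ admits a sequence of non-empty finite subsets of them.

**Proposition 6**

Let $Z$ be ample.

(a) If CMC(Z) holds, every family of non-empty subsets of $Z$ is liftable.

(b) If CMC(Z) fails, there is a liftable tree $I\subseteq Z^{<\omega}$ in which every σ-finite subset consists of sequences of bounded length.

*Proof*

(a) Let $I'=\bigcup I_n$ with $I_n$ finite. For each $n$, some finite sequence in $Z$ has a term in every $Z_i$ with $i\in I_n$. Since $Z^{<\omega}$ injects into $Z$, CMC(Z) selects a non-empty finite set of such sequences for each $n$. Let $R_n$ be the finite set of their terms. Assign to $i$ the set $Z_i\cap R_n$, where $n$ is least with $i\in I_n$.

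(b) Let $(P_n)$ be a counterexample to CMC(Z), and put $I=\bigcup_{n\ge0}P_0\times\dots\times P_{n-1}$. Suppose that $\bigcup I_m\subseteq I$, with $I_m$ finite, contains arbitrarily long sequences. For each $n$ take the first $I_m$ containing sequences of length greater than $n$. Their terms with index $n$ form a non-empty finite subset of $P_n$. This contradicts the choice of $(P_n)$.

So lengths are bounded on each σ-finite subset. Such a subset involves only finitely many of the sets $P_n$, and liftability follows by finitely many choices. ∎

For $p\in\{1,2\}$, let $E_p$ be the space of functions $x:W\to\mathbb R$ with
$$\|x\|=\Big(\sum_{i\in I}\Big(\sum_{z\in Z_i}|x(i,z)|\Big)^p\Big)^{1/p}<\infty,$$
where sums of non-negative terms are suprema of finite sums. Thus $E_1=\ell_1(W)$, and the norm of $E_2$ dominates that of $\ell_2(W)$. Define
$$A:E_p\to\ell_p(I),\qquad(Ax)(i)=\sum_{z\in Z_i}x(i,z).$$

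**Proposition 7**

The spaces $E_p$ and $\ell_p(I)$ are Cantor complete, their elements have σ-finite supports, and the finitely supported rational vectors are dense in them. If the family is liftable, $A$ maps the closed unit ball onto the closed unit ball.

*Proof*

A decreasing sequence of non-empty closed sets $\Gamma_n$, with diameters tending to zero, determines a limit in each coordinate. The resulting function $x$ satisfies $\|x-u\|\le\operatorname{diam}\Gamma_n$ for all $u\in\Gamma_n$, as one checks on finite sums. So $x\in\bigcap\Gamma_n$.

The sets $\{|x|\ge1/n\}$ are finite, and density follows by truncation.

Clearly $\|A\|\le1$. Given $y\in\ell_p(I)$, apply liftability to its support, and divide each $y(i)$ equally among the points of the finite set assigned to $i$. This gives $x$ with $Ax=y$ and $\|x\|=\|y\|$. ∎

## 3. THE MAIN RESULTS

Theorems 1, 2 and 3 are theorems of ZF. The first matches the size of the domain with the amount of choice required.

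**Theorem 1**

For an ample set $Z$ the following are equivalent:

(i) DC(Z);

(ii) Lyu(X) holds for every $Z$-separable Banach space $X$;

(iii) Lag(X) holds for every $Z$-separable Banach space $X$.

The equivalence persists if (ii) and (iii) are restricted to the case where $X$ is Cantor complete, $Y$ is a Hilbert space $\ell_2(I)$, $H$ is a continuous polynomial of degree two, and $DH(x)$ maps the closed unit ball onto the closed unit ball.

In particular, each of Lyu(X) and Lag(X), asserted for all Banach spaces, is equivalent to DC.

At the level of the reals, a single classical domain suffices. The range space is still allowed to vary.

**Theorem 2**

Let $X$ be an $\mathbb R$-separable Banach space admitting a continuous linear mapping onto $\ell_\infty$. Then Lyu(X), Lag(X) and DC($\mathbb R$) are equivalent.

This covers $\ell_\infty$. It also covers $L_\infty[0,1]$, which we identify with the Lipschitz functions vanishing at $0$ in order to avoid measure theory. These functions are determined by their values at the rationals, and their mean slopes on the intervals $[2^{-n-1},2^{-n}]$ define a mapping onto $\ell_\infty$.

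For the full problem of [1] we obtain the following.

**Theorem 3**

(a) DM(X) holds for all Banach spaces $X$ if and only if HB and DC hold.

(b) For $X$ as in Theorem 2, DM(X) holds if and only if HB and DC($\mathbb R$) hold.

(c) For a reflexive Banach space $X$, DM(X) holds if and only if HB holds.

The last result marks the limits of the lower bound.

**Theorem 4**

(a) ZF proves Lyu(X) and Lag(X) for separable Banach spaces $X$, and for uniformly convex Cantor complete $X$.

(b) If ZF is consistent, then in set theory with atoms the assertion of Lyu(X) and Lag(X) for all Banach spaces does not imply DC.

## 4. PROOF OF THE MAIN RESULTS

We use the following observation throughout.

(∗) Let $H$ be regular at $\theta$, with $H(\theta)=\theta$. If some $f\in X^*$ vanishes on $H^{-1}(\theta)$ but not on $\ker DH(\theta)$, then $H$ violates both Lyu(X) and Lag(X).

Indeed, $f$ vanishes on the cone of tangents, which therefore differs from the kernel. Also $\theta$ maximizes $f$ on $H^{-1}(\theta)$, and yet $f$ cannot factor through $DH(\theta)$.

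We write $e_\emptyset$ for the unit vector at the index $\emptyset$.

**Proof of Theorem 1**

Propositions 1(a) and 3 show that (i) implies (ii) and (iii). Assume now the restricted form of either (ii) or (iii).

Take a liftable family with $\emptyset\in I$ for which $W$ injects into $Z$. Let $X=E_2\times\mathbb R$, with norm $\|x\|+|\tau|$. This space is Cantor complete. It is $Z$-separable because finitely supported rational vectors can be coded in the ample set $Z$.

Let $R:X\to\ell_2(I)$ be a continuous homogeneous quadratic mapping, and put $H(x,\tau)=Ax-R(x,\tau)$. Then $H$ is regular at $\theta$, with $DH(\theta)(x,\tau)=Ax$, and it meets the restrictions of the theorem by Proposition 7. The vector $(\theta,1)$ lies in the kernel of $DH(\theta)$. By (∗) with $f(x,\tau)=\tau$, our assumption gives:
$$Ax=R(x,\tau)\ \text{ has a solution with }\tau\ne0.\tag{2}$$
We apply (2) twice.

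*Step 1: CMC(Z) holds.* Otherwise take the tree of Proposition 6(b) and solve
$$Ax=\tau x+\tau^2e_\emptyset,\qquad\tau\neq0 .$$
The equation at $\emptyset$ shows that the support of $x$ contains a sequence of length one. The other equations show that every sequence in the support has a one-step extension in the support. So this σ-finite set contains arbitrarily long sequences, a contradiction.

*Step 2: DC(Z) holds.* Let $P\subseteq Z$ and $\rho$ be as in DC(Z). Put $I=\{\emptyset\}\cup Z^2$, and fix an injection $c:I\times Z\to Z$. For an index of the form $i=(c(j,a),c(j',b))$, define
$$Z_i=a\triangle b\quad\text{if }a\ne b,\qquad Z_i=\{z\in P:a\,\rho\,z\}\quad\text{if }a=b\in P.$$
In all remaining cases, including $i=\emptyset$, put $Z_i=P$. These sets are non-empty, and they lie in $Z$ by transitivity. The family is liftable by Step 1 and Proposition 6(a).

Define a bilinear mapping $\beta:E_2\times E_2\to\ell_2(I)$ by
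$$\beta(x,x')(c(w),c(w'))=x(w)x'(w')\qquad(w,w'\in W),$$
with value zero at all other indices. Since $c$ is injective,
$$\|\beta(x,x')\|=\|x\|_{\ell_2(W)}\|x'\|_{\ell_2(W)}\le\|x\|\,\|x'\|.$$
By (2) there is a solution of
$$Ax=\beta(x,x)+\tau^2e_\emptyset,\qquad\tau\neq0.\tag{3}$$
Put
$$D=\{z:x(i,z)\ne0\text{ for some }i\}.$$
This set is σ-finite, being an image of the support of $x$. It meets $Z_i$ whenever $(Ax)(i)\ne0$. In particular it meets $Z_\emptyset=P$.

Let $a,b\in D$, with $x(j,a)\ne0$ and $x(j',b)\ne0$. At the index $i=(c(j,a),c(j',b))$, equation (3) reads
$$(Ax)(i)=x(j,a)\,x(j',b)\ne0.$$
Hence $D$ meets $Z_i$.

For $a\ne b$ this is the hypothesis of Proposition 5, so $D$ can be well-ordered. For $a=b\in P$ it says that $a$ has a $\rho$-successor in $D\cap P$. Start at the least element of $D\cap P$ and pass each time to the least successor in $D\cap P$. This proves DC(Z).

The last assertion follows because every set is contained in an ample set. ∎

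**Proof of Theorem 2**

Put $Z=\mathcal P(\omega)$, identified with the Cantor space $2^\omega$. If DC(Z) holds, Propositions 1(a) and 3 give Lyu(X) and Lag(X). Suppose that it fails.

*Step 1: an equation with no solution.* There is a liftable tree $I\subseteq Z^{<\omega}$ with no infinite branch. If CMC(Z) fails, Proposition 6(b) provides one. Otherwise take the tree of finite chains in a counterexample to DC(Z), and use Proposition 6(a).

For this tree and $A:\ell_1(W)\to\ell_1(I)$, the equation
$$Ax=x^2+\tau^2e_\emptyset,\tag{4}$$
with the square taken pointwise, has no solution with $\tau\neq0$. For if it had, then $\emptyset$ and every sequence in the support of $x$ would have a one-step extension in that support. Among these extensions, finitely many maximize $|x|$. Taking the first of them in the linear order of $2^\omega$ at each step would define a branch.

*Step 2: embedding in $\ell_\infty$.* By means of an injection, regard $W$ as a subset of $2^\omega$. Let $\mathcal A$ be the countable algebra of finite unions of cylinders in $2^\omega$, and identify $\ell_\infty$ with $\ell_\infty(\mathcal A)$. Let $\mathcal M\subseteq\ell_\infty$ be the subspace of finitely additive functions. It is closed in the topology of pointwise convergence. Define
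$$J:\ell_1(W)\to\mathcal M,\qquad(Jx)(O)=\sum_{w\in O\cap W}x(w),$$
$$\Pi:\mathcal M\to\ell_1(W),\qquad(\Pi m)(w)=\lim_n m([w|n]),$$
where $[w|n]$ is the cylinder determined by the first $n$ digits of $w$.

For disjoint $O_1,\dots,O_k\in\mathcal A$ we have $\sum_l|m(O_l)|\le2\|m\|$. Hence the limit exists and $\|\Pi\|\le2$. Also $\|J\|\le1$, and $\Pi J$ is the identity. In particular,
$$|x(w)|\le\|Jx\|,\qquad\|x\|\le2\|Jx\|.\tag{5}$$
The subspaces
$$E=J(\ell_1(W))=\{m\in\mathcal M:J\Pi m=m\},\qquad N=J(\ker A)=\{m\in E:A\Pi m=\theta\}$$
are closed. Let $Y=\ell_\infty/N$, with quotient mapping $q$. By Proposition 7, the formula
$$j(Ax)=q(Jx)$$
defines a linear injection $j:\ell_1(I)\to Y$ of norm at most one, with range $q(E)$.

*Step 3: $Y$ is a Banach space.* This needs proof, because the usual argument for quotients chooses representatives.

The mapping $m\mapsto(A\Pi m,\ m-J\Pi m)$ induces a continuous linear bijection of $q(\mathcal M)$ onto $\ell_1(I)\times\ker\Pi$. Its inverse is the continuous mapping $(y,m)\mapsto j(y)+q(m)$. So $q(\mathcal M)$ is a Banach space.

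For a coset $y\in Y$, the set
$$\{u\in y+\mathcal M:\|u\|\le2\|y\|\}$$
is non-empty and closed in the cube $[-2\|y\|,2\|y\|]^{\mathcal A}$. This cube is compact in ZF [6]. Fix an enumeration of $\mathcal A$. Minimizing the coordinates in turn singles out a point $u(y)$ of the set, and $y-q(u(y))\in q(\mathcal M)$.

If $\sum\|y_n\|<\infty$, then $\sum u(y_n)$ converges in $\ell_\infty$ and $\sum(y_n-q(u(y_n)))$ converges in $q(\mathcal M)$. Hence $\sum y_n$ converges, and $Y$ is a Banach space.

*Step 4: extension of the square.* For $v\in\ell_\infty$ and $w\in W$ put
$$g(v)(w)=\sup_{x\in\ell_1(W)}\max\{0,\ |x(w)|-3\|v-Jx\|\}.$$
Let $d=\operatorname{dist}(v,E)$. Since $E$ is closed, some $x_0$ has $\|v-Jx_0\|\le2d$. By (5), every $x$ satisfies
$$|x(w)|\le|x_0(w)|+\|Jx-Jx_0\|\le|x_0(w)|+3\|v-Jx\|.$$
So $0\le g(v)\le|x_0|$. Using (5) and $d\le\|v\|$, we obtain
$$\|g(v)\|_{\ell_1}\le6\|v\|,\qquad g(Jx)=|x|.$$
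Each coordinate of $g$ is 3-Lipschitz, being a finite-valued supremum of 3-Lipschitz functions. Therefore
$$\|g(v)^2-g(v')^2\|_{\ell_1}\le18(\|v\|+\|v'\|)\,\|v-v'\|.\tag{6}$$

*Step 5: the constraint.* Define $H:\ell_\infty\times\mathbb R\to Y$ by
$$H(v,\tau)=q(v)-j\big(g(v)^2+\tau^2e_\emptyset\big).$$
By (6), $H$ is regular at $\theta$, with $DH(\theta)(v,\tau)=q(v)$.

Suppose that $H(v,\tau)=\theta$. Then $q(v)\in q(E)$, so $v=Jx$ for some $x$. Since $j$ is injective, $(x,\tau)$ solves (4). Hence $\tau=0$. On the other hand, $(\theta,1)\in\ker DH(\theta)$.

Finally, $\ell_\infty\times\mathbb R$ is isomorphic to $\ell_\infty$, so there is a continuous linear surjection $\Lambda:X\to\ell_\infty\times\mathbb R$. Apply (∗) to $H\circ\Lambda$, with $f$ the second component of $\Lambda$. Both Lyu(X) and Lag(X) fail. ∎

**Proof of Theorem 3**

Parts (a) and (b) follow from Proposition 4 together with Theorems 1 and 2. In (c), DM(X) implies HB by Proposition 4(b). Conversely, HB implies DM(X) by Propositions 1(c), 3 and 4(a). ∎

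**Proof of Theorem 4**

Part (a) follows from Proposition 3, using Proposition 1(a) with $Z=\omega$, or Proposition 1(b).

For (b) we use the second Fraenkel model [5, Section 4.4 and Theorem 9.2]. In it some sequence of pairs has no choice function, so DC fails. The model satisfies the axiom of multiple choice: every family of non-empty sets admits a function selecting a non-empty finite subset of each member.

Apply this axiom to the non-empty open convex subsets of $X$ and take barycentres. Every Banach space then has the selection property. The proofs of Propositions 2 and 3 are valid with atoms, so Lyu(X) and Lag(X) hold. ∎

## 5. CONCLUDING REMARKS

Known independence results show that the levels found above are distinct. Countable choice does not imply DC($\mathbb R$), a result going back to Jensen (see [7]). So countable choice does not suffice for the multiplier rule even on $\ell_\infty$. In Cohen's first model the prime ideal theorem holds [8], and with it HB, while DC($\mathbb R$) fails. There Rigby's theorem is true for every reflexive domain and false for $L_\infty[0,1]$. Also, DC does not imply HB [9].

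The degree in Theorem 1 cannot be lowered, since for an affine constraint with open derivative both conclusions are immediate in ZF. By Theorem 4, the domain cannot also be taken to be a Cantor complete Hilbert space.

The same constraints show that Graves's theorem [4] implies DC. That theorem says that a mapping regular at a point sends neighbourhoods of the point onto neighbourhoods of its image. Applied to $(x,\tau)\mapsto(H(x,\tau),\tau)$, it yields (2).

The closest earlier results known to us are the equivalence of DC with Baire's theorem, due to Blair [10], and with Ekeland's principle, due to Brunner [11]. These concern arbitrary complete metric spaces, where a space of sequences can encode the choices directly. Other theorems of analysis have been linked to selections of finite sets. Baire's theorem for compact Hausdorff spaces is equivalent to dependent multiple choice [12], and uniform boundedness implies countable multiple choice [13]. Step 1 of Theorem 1 is of that kind, and Step 2 is what goes beyond it. We know of no published lower bound for Lyusternik's theorem or the Lagrange rule.

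Several tools are borrowed:

- The induction in Proposition 5 is modelled on the classical proof that multiple choice implies choice in ZF [5, Theorem 9.1].
- The iteration in Proposition 2 is that of Lyusternik and Graves, and separable reduction is standard in regularity theory [14].
- Choice-free arguments in separable and uniformly convex spaces are developed in [15] and [12, 16].
- The derivation of HB in Proposition 4 is a form of its known equivalence with separation; see [17] for a stronger result.
- The definition of $g$ is a variant of McShane's extension formula [18].

Two questions are left open. We do not know whether Lyu(X) for reflexive $X$ can be proved without HB. Also, the constraint in Theorem 2 is shown only to be locally Lipschitz and strongly F-differentiable at the optimal point, which meets the hypothesis of [1]. We do not know whether it can be made continuously differentiable.
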